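\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\ii}{\mathrm i}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of Unknown Dynamics in Localizing Mean Shifts\\ of High-Dimensional Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textsc{Abstract:}
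We determine, up to logarithmic factors, how much accuracy is lost in dating a mean shift when the vector autoregression (VAR) that drives the noise is unknown. Let $n$ be the sample size, $p$ the dimension, $\delta$ the size of the jump and $\gamma$ the persistence, which may be almost as large as $n$. With known dynamics the minimax error is $\delta^{-2}+p/(n\delta^4)$.

With $s\le p$ unknown nonzero coefficients there is a \textit{discontinuous phase transition} at $n\delta^2\approx s$. Above it, the known-dynamics rate is attained up to a constant that does not depend on $\gamma$. Below it, every estimator pays an additional $(\gamma s/n)^2\delta^{-2}$, and this price is attained. The error can jump by a power of $n$ at the threshold. We also find the minimax rate without any sparsity, for $p$ almost as large as $n$, and attain it in polynomial time. Under strong persistence, consistent dating then needs $n\delta^2$ of order $p^{3/2}$, against $p^{1/2}$ with known dynamics.

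The lower bounds come from spurious regression: many persistent series can imitate all of a level shift except its edge. The estimators recover that edge by deleting a small set of frequencies, on which the error of the fitted filter is shown to concentrate.

\section{Introduction}\label{sec:intro}

Large macroeconomic panels contain many persistent series, and a VAR is the usual model for their joint dynamics. When the mean of such a panel shifts, it is natural to fit the VAR, filter the data, and date the shift from the residuals. This paper asks what that fit must cost.

We observe
\begin{equation}\label{eq:model}
y_t=\eta_1+\Delta_\eta\one\{t>\tau\}+e_t,\qquad
e_t=\sum_{j=1}^dA_je_{t-j}+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,\Id_p)$ and $e_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ is the stationary solution of a stable VAR. Persistence is measured by $\gamma_p=\sum_j\|\Psi_j\|$. The jump in the VAR intercept is $\Delta_\mu=(\Id_p-\sum_jA_j)\Delta_\eta$. Write $L=\log(np)$, and let $\delta$ denote the size of $\Delta_\mu$.

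This is the model of \citet{SKM}. For a VAR with $s$ nonzero coefficients, they show that a Lasso filter followed by a two-mean fit has error
\[
O_P\Big(\frac{1+b_n}{\delta^2}\Big),\qquad\text{where}\quad b_n\gtrsim\frac{\gamma_p^2s^2L^2}{n}.
\]
Their conditions include $n\|\Delta_\eta\|^2\gg p\gamma_p^2$, $\gamma_p^2sL\ll n$, and an alignment condition on the first $d$ filtered observations after the change. The term $b_n$ is an upper bound on the cost of estimating the dynamics. It does not tell us whether any such cost is unavoidable.

Our first result identifies the true cost. Suppose that $\gamma_p\le\gamma$, that $s\le p$, and that the two jumps have comparable norms. Ignoring logarithms, the minimax localization error is
\begin{equation}\label{eq:informal}
n\wedge\Big[\ \frac1{\delta^2}+\frac{p}{n\delta^4}
+\Big(\frac{\gamma s}{n}\Big)^2\frac{\one\{n\delta^2\lesssim s\}}{\delta^2}\ \Big]
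\end{equation}
(Theorem~\ref{thm:sparse}). The first two terms form the rate with known dynamics. So there is a price, it is smaller than $b_n$ by a factor of at least order $n$, and it disappears abruptly once $n\delta^2$ passes $s$.

Our second result removes sparsity (Theorem~\ref{thm:dense}). The rate again has a jump. Consistent estimation of $\tau/n$ becomes possible, up to logarithms, when $n\delta^2$ exceeds
\[
\sqrt p\,\min\{p,\ 1+(\gamma p/n)^2\}.
\]
For $\gamma\ge n/\sqrt p$ this threshold is $p^{3/2}$. Not knowing the dynamics then has the same effect on the threshold as dividing the sample size by $p$.

The mechanism is as follows. A linear combination of $k$ independent random walks can follow a step function everywhere except within about $n/k$ periods of the step. If such a combination may enter an equation of the VAR, only this edge is evidence of a change, and it carries information $\delta^2n/k$. When the edge is visible, it gives the date precisely. When it is not, the date has to be found from the slow mean reversion of the regressors. For the upper bounds, we prove that the error of a fitted filter is large only on a small set of frequencies, whose measure does not depend on $\gamma$. We estimate this set and delete it. Deleting a small set of frequencies barely affects a short signal, so the edge survives.

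For independent observations, \citet{WS} obtain the rate $p/(n\delta^4)$ with a $U$-statistic. \citet{Bai} and \citet{WZLF} date mean changes under weak serial dependence, and \citet{SLT} date level shifts in cointegrated VARs of fixed dimension. The closest lower bounds are those of \citet{LGS}. They concern testing under a bound on the summed autocovariances, and they also hide the change in an unknown covariance. That stochastic trends can imitate breaks and other functions of time is a classical idea \citep{Perron,Phillips}. \citet{SMTJR} and \citet{ZT} show that least squares need not suffer from slow mixing, and \citet{AZP} compute the effect of correlated samples on ridge regression. To our knowledge, the two minimax rates and their discontinuities are new.

Section~\ref{sec:sparse} treats sparse dynamics and Section~\ref{sec:dense} unrestricted dynamics. Section~\ref{sec:concl} lists what remains open. The proofs are in the Appendix.

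\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_0$ the number of nonzero entries. Frequencies $\lambda$ lie on the circle $\mathbb R/2\pi\mathbb Z$. Integrals, convolutions and the measure $|\cN|$ of a set of frequencies refer to the uniform probability measure, so a spectral density integrates to the variance. Intervals of time consist of integers. The lag order $d$ and a number $K\ge2$ are fixed. Positive constants $c,C$ depend only on $d$ and $K$ and may change between occurrences.

\section{Localization under sparse dynamics}\label{sec:sparse}

Let $\mathcal T=[n/4,3n/4]$. Let $\Theta(s,\gamma,\delta)$ consist of the models \eqref{eq:model} with arbitrary $\eta_1$, with $\tau\in\mathcal T$, and with
\[
\sum_j\|A_j\|_0\le s,\qquad \sum_j\|A_j\|\le K,\qquad \gamma_p\le\gamma,\qquad
\|\Delta_\mu\|\ge\delta,\qquad \|\Delta_\eta\|\le K\delta .
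\]
Jumps of comparable norm are the case that \citet{SKM} use to illustrate a strict gain from filtering. We impose no alignment condition and no sparsity on the jump. The \textit{minimax error} $R^*$ is the smallest integer $r\ge0$ for which some estimator satisfies $P(|\widehat\tau-\tau|>r)\le1/4$ throughout $\Theta(s,\gamma,\delta)$. Put
\[
r_0=\frac1{\delta^2}+\frac p{n\delta^4}.
\]
The following assumption is in force throughout, with a sufficiently small constant $c_0=c_0(d,K)$.

\begin{assumption}\label{ass}
$n\ge3$, $0<\delta\le1$ and $1\le\gamma\le c_0n/L^3$.
\end{assumption}

\subsection{A three-step estimator}\label{ssc:est}

Let $N=\lfloor n/40\rfloor$. The blocks $I_1=(N,2N]$, $I_2=(3N,4N]$ and $I_3=(5N,6N]$ precede the change. Put $x_t=(y_{t-1}^\top,\dots,y_{t-d}^\top)^\top$. For an interval $I$, let $X_I$ and $Y_I$ have rows $x_t^\top$ and $y_t^\top$, $t\in I$, with each column centered at its sample mean. Let $B=(A_1,\dots,A_d)^\top$, with columns $\beta_1,\dots,\beta_p$. Below, $C_1,C_2,C_3$ are sufficiently large constants.

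\paragraph{Step 1: fitting the filter.}
With $Y_{I_1,i}$ the $i$th column of $Y_{I_1}$, let
\begin{equation}\label{eq:fit}
\widehat\beta_i\in\arg\min_{\|\beta\|\le K}\big\{\|Y_{I_1,i}-X_{I_1}\beta\|^2+C_1L\|\beta\|_0\big\},
\qquad \widehat Y_t=y_t-\widehat B^\top x_t .
\end{equation}

\paragraph{Step 2: deleting frequencies.}
Put $J=\lceil C_2L^2\rceil$ and $\ell=\lfloor N/(8J)\rfloor$. Take $2J$ consecutive pieces of $I_2$ of length $4\ell$. The last $3\ell$ points of the $j$th piece form the \textit{sub-block} $(t_j,t_j+3\ell]$. Let $w_t\propto\min(t,3\ell+1-t)$, $1\le t\le3\ell$, have unit norm. For a scalar or vector series $z_t$, define a differenced version of the spectral estimate of \citet{Welch}:
\[
\widetilde z_j(\lambda)=\sum_{t=1}^{3\ell}w_te^{-\ii\lambda t}z_{t_j+t},\qquad
\widehat g(\lambda)=\frac1{2J}\sum_{j=1}^J\|\widetilde z_{2j}(\lambda)-\widetilde z_{2j-1}(\lambda)\|^2 .
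\]
Let $\cN$ be the union of the arcs of length $2\pi/n$ centered at those frequencies $2\pi j/n$ where $\widehat g>11$. With $\Lambda_m(\lambda)=|1-e^{\ii m\lambda}|^2/|1-e^{\ii\lambda}|^2$, the \textit{notch} of the series is
\[
q=1-\one_{\cN}*(\Lambda_\ell/\ell).
\]
It is an even trigonometric polynomial of degree less than $\ell$, with $0\le q\le1$ and $\int(1-q)=|\cN|$. Apply this construction to each coordinate $\widehat Y_{t,i}$ to obtain $\cN_i$ and $q_i$, and set
\[
m_i=\max\big\{1,\ N\wedge\lfloor1/(4|\cN_i|)\rfloor\big\},
\]
with $m_i=N$ if $\cN_i$ is empty.

\paragraph{Step 3: scanning for the edge.}
Define $\phi_{m,q}(t)=\int q\Lambda_me^{\ii t\lambda}$ and $\phi_i=\phi_{m_i,q_i}$. For $\zeta\in\mathcal T$ let
\begin{equation}\label{eq:W}
W_i(\zeta)=\sum_t\phi_i(t-\zeta)(\widehat Y_{t+1,i}-\widehat Y_{t,i}),\qquad
T(\zeta)=\sum_{i=1}^p\frac{W_i(\zeta)^2}{m_i}.
\end{equation}
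If $q_i\equiv1$, then $\phi_i(t)=(m_i-|t|)_+$ and $W_i$ is the usual moving-sum contrast \citep{EK}. The \textit{notched estimator} $\widehat\tau^{\rm n}$ maximizes $T$ over
\[
\mathcal K=\Big\{\zeta\in\mathcal T:\ |W_i(\zeta)|\ge\max_{\zeta'\in\mathcal T}|W_i(\zeta')|-2C_3\sqrt{m_iL}\ \text{ for all }i\Big\},
\]
and is arbitrary if $\mathcal K$ is empty. The \textit{plain estimator} $\widehat\tau^{\rm p}$ skips Step~2. It takes $q_i\equiv1$ and $m_i=N$, and maximizes $T$ over $\mathcal T$. Neither estimator uses $s$, $\gamma$ or $\delta$.

\subsection{Theoretical guarantees for the three steps}

In this subsection $s\ge1$ and $\rho:=sL/n\le c_0$. Put $s_i=\|\beta_i\|_0$, $D=\widehat B-B$ and $\widetilde x_t=x_t-Ex_t$. For a fixed $D$, the noise in $\widehat Y_t$ is $\varepsilon_t-\xi_t$, where $\xi_t=D^\top\widetilde x_t$. Let $f_i$ be the spectral density of $\xi_{t,i}$, computed with $D$ held fixed.

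\begin{proposition}[Step 1]\label{prop:S1}
With probability at least $1-C/n$,
\[
\int\log(1+f_i)\le\frac{Cs_iL}n\quad\text{for all }i,\qquad
\|D\|_F^2\le C\rho,\qquad \sup_\lambda\sum_if_i(\lambda)\le C(1+\gamma^2\rho^2).
\]
\end{proposition}

The last bound allows the filter error to have tall spectral peaks. The first bound, in which $\gamma$ does not appear, forces them to be narrow. It follows from a uniform lower bound on the sample variance by a log-determinant (Lemma~\ref{lem:unif}).

\begin{proposition}[Step 2]\label{prop:S2}
With probability at least $1-C/n$, for all $i$,
\[
|\cN_i|+\int q_i^2f_i\le\frac{Cs_iL}{n},\qquad \sup_\lambda q_i^2f_i\le C .
\]
\end{proposition}

\begin{proposition}[Step 3]\label{prop:S3}
For $x\ge C$,
\begin{equation}\label{eq:plain}
P\Big\{|\widehat\tau^{\rm p}-\tau|>x\Big(r_0+\frac{\gamma^2\rho^2}{\delta^2}\Big)\Big\}\le\frac C{x^2}+\frac Cn .
\end{equation}
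If $n\delta^2\ge CsL^2$, then also
\begin{equation}\label{eq:notched}
P\{|\widehat\tau^{\rm n}-\tau|>xr_0\}\le\frac C{x^2}+\frac CL .
\end{equation}
If the true $B$ replaces $\widehat B$, then \eqref{eq:plain} holds with $\rho=0$, with no restriction on $s$.
\end{proposition}

The noise in $W(\zeta)$ is stationary in $\zeta$. Its contribution to $ET(\zeta)$ is therefore constant and need not be estimated, which is why $n\delta^2$ may be much smaller than $p$. The restriction to $\mathcal K$ lets a single equation with a short bandwidth exclude distant dates.

\subsection{Lower bounds and the minimax rate}

For $1\le k\le n$ define
\[
\omega_k=1+\Big(\frac{\gamma k}n\Big)^2,\qquad \cI_k(h)=\Big(h\wedge\frac nk\Big)+\frac h{\omega_k}.
\]
In an equation with $k$ persistent regressors and unknown coefficients, the information that separates two dates $h$ periods apart can be as small as $\delta^2\cI_k(h)$. With known coefficients it is $\delta^2h$.

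\begin{proposition}\label{prop:LB}
Let $h^*=2R^*+1$.
\begin{enumerate}
\item[(a)] $h^*\ge c(n\wedge r_0)$, even if it is known that $B=0$.
\item[(b)] Let the integers $1\le\nu\le k\le n$ satisfy $k+\nu\le p$, $k(\nu+1)\le s$ and $\gamma k\ge600n$. Then
\begin{equation}\label{eq:LB1}
h^*\ge c\,e^{-Cn\delta^2/k}\Big(n\wedge\frac{\omega_k}{\delta^2}\Big).
\end{equation}
Moreover, either $h^*>n/3$ or
\begin{equation}\label{eq:LB2}
\cI_k(h^*)\ge c\Big(\frac1{\delta^2}+\frac{\nu}{\cI_k(n)\delta^4}\Big).
\end{equation}
\end{enumerate}
\end{proposition}

The models behind (b) are simple. They have $k$ independent AR(1) series with root $1-2/\gamma$, whose lags enter $\nu$ further equations. Only the means of those $\nu$ series shift.

\begin{theorem}\label{thm:sparse}
If $1\le s\le p$ and $sL\le c_0n$, then
\begin{align*}
1+R^*&\ge c\Big\{(n\wedge r_0)+e^{-Cn\delta^2/s}\Big(n\wedge\frac{\gamma^2s^2}{n^2\delta^2}\Big)\Big\},\\
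1+R^*&\le C\Big\{(n\wedge r_0)+\one\{n\delta^2<CsL^2\}\Big(n\wedge\frac{\gamma^2s^2L^2}{n^2\delta^2}\Big)\Big\}.
\end{align*}
In particular, $1+R^*\asymp n\wedge r_0$ whenever $n\delta^2\ge CsL^2$ or $\gamma sL\le n$.
\end{theorem}

\begin{remark}[Size of the jump]
Take $p=s\asymp n^{1/2}$ and $\gamma=n^{0.9}$. At $\delta^2=n^{-1/2}$ we have $R^*\asymp n$, although known dynamics would give error $O(n^{1/2})$. At $\delta^2=Cn^{-1/2}L^2$ we have $R^*\asymp n^{1/2}/L^2$. A logarithmic increase in the signal turns an unsolvable problem into one that is as easy as with known dynamics.
\end{remark}

\begin{remark}[Comparison with the earlier bound]
On our class, the conditions of \citet{SKM} imply $r_0\asymp\delta^{-2}$ and $\gamma_p\rho\to0$. Thus \eqref{eq:plain} gives $O_P(\delta^{-2})$ under those conditions, even when $b_n\to\infty$. A real price arises only if $\gamma s$ is at least of order $n/L$.
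\end{remark}

\section{Localization without sparsity}\label{sec:dense}

We now take $s=dp^2$, so that all coefficients are free. In this section $\rho:=pL^2/n\le c_0$. Treating the equations separately is no longer enough, because their errors must be controlled jointly, in operator norm.

\subsection{The estimator}

\paragraph{Step 1: fitting the filter.}
Put $\kappa=dpJ$ and $I=(N,6N]$. Use the ridge estimate
$\widehat B=(X_I^\top X_I+\kappa\Id)^{-1}X_I^\top Y_I$, and form $\widehat Y_t$ as before.

\paragraph{Step 2: deleting frequencies.}
Let $M=J(X_{I_1}^\top X_{I_1}+\kappa\Id)^{-1}$. Compute one set $\cN$ and one notch $q$, from the vector series $z_t=M^{1/2}x_t$ on $I_2$. This deletes the frequencies at which the regressors have high leverage. Estimating leverage from a preliminary subsample is an idea from randomized linear algebra \citep{Cohen}.

\paragraph{Step 3: scanning at two scales.}
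Put $m=\lfloor c_1/\rho\rfloor$ for a small constant $c_1$, and $\bar\omega=1+\gamma^2\rho^2$. Define $W$ by \eqref{eq:W}, with the same kernel
\[
\phi=\phi_{m,q}+\bar\omega^{-1}\phi_{N,1}
\]
in every coordinate. Let $\widehat\tau^{\rm u}$ maximize $\|W(\zeta)\|^2$ over $\mathcal T$. This estimator runs in polynomial time. It uses $\gamma$ but not $\delta$.

\subsection{Theoretical guarantees}

Let $F$ be the spectral density matrix of $\widetilde x_t$, and put $f_u=u^\top Fu$ for $u\in\mathbb R^{dp}$. As before, $D=\widehat B-B$.

\begin{proposition}[Steps 1 and 2]\label{prop:D12}
With probability at least $1-C/n$,
\begin{equation}\label{eq:dominate}
|\cN|\le C\rho,\qquad n\int q^2F\preceq C(X_I^\top X_I+\kappa\Id),
\end{equation}
and, for all unit vectors $v\in\mathbb R^p$,
\begin{equation}\label{eq:Dv}
\|Dv\|^2\le C\rho,\qquad \sup_\lambda f_{Dv}\le C\bar\omega,\qquad \int q^2f_{Dv}\le C\rho .
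\end{equation}
\end{proposition}

The sample may contain far fewer than $p$ nearly independent stretches, so its covariance need not dominate the population covariance $\int F$. By \eqref{eq:dominate}, the ridged sample covariance does so once $O(pL^2)$ of the $n$ Fourier frequencies are removed.

\begin{theorem}\label{thm:dense}
Let $s=dp^2$ and $pL^2\le c_0n$. Put
\[
\omega=1+\Big(\frac{\gamma p}n\Big)^2,\qquad r_1=\frac1{\delta^2}+\frac{p\,(p\wedge\omega)}{n\delta^4}.
\]
Then
\begin{align*}
1+R^*&\ge c\min\Big\{n,\ r_1\big(1+\omega\one\{r_1\ge Cn/p\}\big)\Big\},\\
1+R^*&\le C\min\Big\{n,\ L^{10}r_1\big(1+\omega\one\{L^{10}r_1\ge cn/p\}\big)\Big\}.
\end{align*}
The error of $\widehat\tau^{\rm u}$ obeys the upper bound with probability at least $1-C/n$.
\end{theorem}

Thus the error is about $r_1$ while $r_1$ is shorter than the width $n/p$ of the edge. Beyond that point it is multiplied by $\omega$. We have not optimized the power of $L$.

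\begin{corollary}\label{cor}
Let $p,s,\gamma,\delta$ be fixed powers of $n$, up to constant factors, that satisfy the conditions of the relevant theorem. Define
\[
\mathcal S=\begin{cases}
\sqrt p,&\text{known dynamics},\\
\sqrt p+\min\{s,(\gamma s/n)^2\},&\text{unknown dynamics, }s\le p,\\
\sqrt p\,\min\{p,1+(\gamma p/n)^2\},&\text{unknown unrestricted dynamics}.
\end{cases}
\]
For any $\epsilon>0$, the minimax error is $o(n)$ if $n\delta^2\ge n^{\epsilon}\mathcal S$. It is of order $n$ if $n\delta^2\le n^{-\epsilon}\mathcal S$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Up to logarithms, unknown dynamics cost nothing while the number of regressors in an equation, multiplied by their persistence, is below the sample size. Beyond that point the accuracy depends on whether the edge of the shift can be seen, and it changes discontinuously when the edge becomes visible.

The results are worst-case statements for one interior change, comparable jumps, and Gaussian innovations with known covariance. We do not close the logarithmic gaps or determine the rate for $p\ll s\ll p^2$. The upper bounds exclude exact unit roots, and the tuning constants have not been calibrated numerically. The fit \eqref{eq:fit} is a combinatorial search, and we do not know whether the sparse rate can be attained in polynomial time.

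\appendix
\begin{center}{\Large Appendix}\end{center}

\noindent Appendix~\ref{app:conv} collects preliminaries. Appendices~\ref{app:S1}--\ref{app:S3} analyze the three steps under sparsity, and Appendix~\ref{app:dense} treats unrestricted dynamics. Appendix~\ref{app:LB} proves the lower bounds and completes the proofs of the theorems.

\section{Conventions for the proofs}\label{app:conv}

The constant $c_0$ is chosen after all other constants. Assumption~\ref{ass} then makes $n$, $L$ and $\ell/(\gamma L)$ as large as needed. Note that $J\ell\asymp n$.

Write $A(\lambda)=\Id_p-\sum_jA_je^{-\ii j\lambda}$, so that $\|A(\lambda)\|\le1+K$ and $\|A(\lambda)^{-1}\|\le\gamma$. For $\Pi(\lambda)=\sum_{j=0}^d\Pi_je^{-\ii j\lambda}$, with real matrices $\Pi_j$ having $p$ columns, put $g_\Pi=\|\Pi A^{-1}\|_F^2$. This is the trace of the spectral density of $\sum_j\Pi_je_{t-j}$. For a matrix $H$ with $dp$ rows, put $f_H=\tr(H^\top FH)$. Then $f_H=g_\Pi$, where $\Pi_0=0$ and $\Pi_1,\dots,\Pi_d$ are the blocks of $H^\top$. In particular, $f_H\le d\gamma^2\|H\|_F^2$.

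\begin{lemma}\label{lem:slow}
(a) If $\max_j\|\Pi_j\|_F\le C$, then $g=g_\Pi$ satisfies
\[
\big|\sqrt{g(\lambda')}-\sqrt{g(\lambda)}\big|\le C\gamma|\lambda'-\lambda|\big(1+\sqrt{g(\lambda)}\big).
\]
(b) If $\|H\|_F\le C$ and $\int\log(1+f_H)\le\epsilon\le1/2$, then $\|H\|_F^2\le C\epsilon$ and $\sup f_H\le C(1+\gamma^2\epsilon^2)$.
\end{lemma}

\begin{proof}
With $G=\Pi A^{-1}$, part (a) follows from the identity
\[
G(\lambda')-G(\lambda)=\big[\Pi(\lambda')-\Pi(\lambda)+G(\lambda)\{A(\lambda)-A(\lambda')\}\big]A(\lambda')^{-1}.
\]
In (b), $f_H\ge\|\Pi\|_F^2/(1+K)^2$, and the right side is bounded. Hence $\log(1+f_H)\ge c\|\Pi\|_F^2$, and Parseval's identity gives the first claim. The set $\{f_H>1\}$ has measure at most $\epsilon/\log2<1$. So every frequency is within $C\epsilon$ of one at which $f_H\le1$, and (a) gives the second claim.
\end{proof}

\begin{lemma}\label{lem:mix}
If $t'-t\ge\ell/2$, the joint law of $(e_u)_{u\le t}$ and $(e_u)_{u\ge t'}$ is within total variation distance $n^{-3}$ of the product of their laws.
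\end{lemma}

\begin{proof}
The state $\mathbf e_t=(e_t^\top,\dots,e_{t-d+1}^\top)^\top$ is a Markov chain, with companion matrix $\mathcal A$. An initial state acts on the recursion like inputs of comparable norm at times $1,\dots,d$, so $\sum_j\|\mathcal A^j\|\le C\gamma$. Hence $\|\mathcal A^{j_0}\|\le1/2$ for some $j_0\le C\gamma$, and $\|\mathcal A^j\|\le C\gamma e^{-cj/\gamma}$ for all $j$.

Given $\mathbf e_t$, the state $\mathbf e_{t'}$ is Gaussian with mean $\mathcal A^{t'-t}\mathbf e_t$. Its covariance is at least $(1+K)^{-2}\Id$, because the last $d$ innovations enter through a block triangular matrix whose inverse has norm at most $1+K$. Compare this conditional law with the one started from an independent stationary state. Since $E\|\mathbf e_t\|^2\le dp\gamma^2$, the expected total variation distance is at most $C\gamma^2\sqrt p\,e^{-c\ell/\gamma}\le n^{-3}$.
\end{proof}

Together with their lags, the block $I_1$ and the sub-blocks are separated by gaps of length at least $\ell/2$. There are fewer than $n$ such gaps. Step~3 uses only times in $(7N,n]$, whereas Steps~1 and~2 use only times up to $6N$. By Lemma~\ref{lem:mix}, at a cost of $C/n$ in probability, we may therefore treat the sub-blocks as independent. We may also treat the output of earlier blocks as fixed when analyzing later ones. We do so without further comment.

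We use two standard Gaussian facts. First, for jointly Gaussian centered vectors $U,V$,
\begin{equation}\label{eq:wick}
\Var\langle U,V\rangle=\tr(\Sigma_U\Sigma_V)+\tr(\Sigma_{UV}^2)\le2\|\Cov U\|\,E\|V\|^2 .
\end{equation}
The inequality holds because $\Sigma_{UV}=\Sigma_U^{1/2}Q\Sigma_V^{1/2}$ with $\|Q\|\le1$; see also \citet[Appendix~B]{SKM}. Second, a polynomial $R$ of degree at most two in Gaussian variables satisfies $\|R\|_{L_r}\le(r-1)\|R\|_{L_2}$ for $r\ge2$ \citep[Chapter~5]{Janson}.

\section{Step 1: the spectrum of the filter error}\label{app:S1}

\begin{lemma}\label{lem:unif}
Let $I$ be $I_1$ or $(N,6N]$, and let $\mathcal E$ have rows $\varepsilon_t^\top$, $t\in I$. With probability at least $1-C/n$, we have $\|\mathcal E\|_F^2\le2np$ and
\begin{align}
2\langle X_Iu,\mathcal Ev\rangle&\le\tfrac12\|X_Iu\|^2+C_0kL,\label{eq:unifa}\\
n\int\log(1+f_u)&\le C(\|X_Iu\|^2+kL).\label{eq:unifb}
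\end{align}
These inequalities hold simultaneously for all $k\ge1$ and all $u\in\mathbb R^{dp}$, $v\in\mathbb R^p$ with $\|u\|\le np$, $\|v\|=1$ and $\|u\|_0,\|v\|_0\le k$. Here $C_0$ is a constant.
\end{lemma}

\begin{proof}
Fix $u$, $v$ and a real number $\alpha$. The sequence $a_t=u^\top\widetilde x_t-\alpha$ is predictable, so
\[
E\exp\Big\{\tfrac12\sum_{t\in I}a_tv^\top\varepsilon_t-\tfrac18\sum_{t\in I}a_t^2\Big\}=1.
\]
Hence, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:fixa}
2\sum_{t\in I}a_tv^\top\varepsilon_t\le\tfrac12\sum_{t\in I}a_t^2+4x .
\end{equation}

Let $\Sigma_u$ be the covariance matrix of $(u^\top\widetilde x_t)_{t\in I}$, and let $\Sigma_u^\perp$ be its compression to the orthogonal complement of the constant vector. Then $E\exp(-\|X_Iu\|^2/2)=\det(\Id+\Sigma_u^\perp)^{-1/2}$. Since $\|\Sigma_u\|\le d\gamma^2\|u\|^2$, eigenvalue interlacing gives
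\[
\log\det(\Id+\Sigma_u^\perp)\ge\log\det(\Id+\Sigma_u)-CL .
\]
The last determinant is a product of $|I|$ one-step prediction variances for a process with spectral density $1+f_u$. By the Kolmogorov--Szeg\H o formula, each is at least $\exp\int\log(1+f_u)$. Markov's inequality now gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:fixb}
|I|\int\log(1+f_u)\le\|X_Iu\|^2+2x+CL .
\end{equation}

With probability at least $1-C/n$, we have $\sum_{t\in I}\|\widetilde x_t\|^2\le(np)^4$ and $\|\mathcal E\|_F^2\le2np$. On this event, $X_Iu=(a_t)_{t\in I}$ for some $|\alpha|\le(np)^3$. For each $k$, take a net of mesh $(np)^{-8}$ in the set of admissible triples $(u,v,\alpha)$. It can be chosen with at most $e^{CkL}$ points. Apply \eqref{eq:fixa} and \eqref{eq:fixb} on these nets, with $x$ a large multiple of $kL$, and take a union bound. Moving to the nearest net point changes each sample quantity by at most $C$. If $u'$ is the net point for $u$, then $f_u\le2f_{u'}+1/n$, so $\log(1+f_u)\le2\log(1+f_{u'})+1/n$. Both claims follow.
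\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:S1}]
Take $C_1=2C_0$, and put $u=\widehat\beta_i-\beta_i$ and $\widehat s_i=\|\widehat\beta_i\|_0$. The vector $\beta_i$ is feasible in \eqref{eq:fit}, so
\[
\|X_{I_1}u\|^2+C_1L\widehat s_i\le2\langle X_{I_1}u,\mathcal E_i\rangle+C_1Ls_i ,
\]
where $\mathcal E_i$ is the $i$th column of $\mathcal E$. If $u\ne0$, then \eqref{eq:unifa} with $k=s_i+\widehat s_i$ gives
\[
\tfrac12\|X_{I_1}u\|^2+C_0L\widehat s_i\le3C_0Ls_i .
\]
Thus $k\le4s_i$, and \eqref{eq:unifb} gives the first claim. Lemma~\ref{lem:slow}(b), applied to each column of $D$, gives $\|D\|_F^2\le C\rho$. Finally, $\int\log(1+f_D)\le\sum_i\int\log(1+f_i)\le C\rho$. The same lemma with $H=D$ gives the last claim.
\end{proof}

\section{Step 2: the notch}\label{app:S2}

\begin{lemma}\label{lem:notch}
Let $z_t$ equal a constant plus $\sum_j\Pi_je_{t-j}$, where $\Pi$ is fixed and $\max_j\|\Pi_j\|_F\le C$. Put $g=g_\Pi$. For independent sub-blocks, with probability at least $1-(np)^{-2}$,
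\[
\cN\subset\{g>4\},\qquad \sup q^2g\le C .
\]
The last constant does not depend on $C_2$.
\end{lemma}

\begin{proof}
The constant term cancels in $\widehat g$. With $\widehat w$ the Fourier transform of the taper,
\[
\bar g(\lambda_0):=E\widehat g(\lambda_0)=\int|\widehat w(\lambda-\lambda_0)|^2g(\lambda).
\]
We have $\int|\widehat w|^2=1$ and $\int|\widehat w(\lambda)|^2\lambda^2\le C\sum_t(w_{t+1}-w_t)^2\le C/\ell^2$. By Lemma~\ref{lem:slow}(a) and Minkowski's inequality, whenever $|\lambda-\lambda_0|\le\pi/n$,
\[
\big|\sqrt{\bar g(\lambda_0)}-\sqrt{g(\lambda)}\big|\le\frac{C\gamma}\ell\big(1+\sqrt{g(\lambda)}\big)\le\frac{1+\sqrt{g(\lambda)}}{10}.
\]
The variable $\widehat g(\lambda_0)$ is a sum of independent $\chi^2_1$ variables with nonnegative weights, each at most $\bar g(\lambda_0)/J$. By Bernstein's inequality, $\bar g/2\le\widehat g\le2\bar g$ at all $n$ Fourier frequencies, except with probability $2ne^{-cJ}\le(np)^{-2}$.

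On this event, $g(\lambda)\le4$ implies $\widehat g(\lambda_0)\le2(2.3)^2<11$, which is the first claim. Also, $\widehat g(\lambda_0)\le11$ implies $g(\lambda)\le29$, so $g\le29$ outside $\cN$. If $\cN$ is the whole circle, then $q=0$. Otherwise let $x$ be the distance from $\lambda$ to the complement of $\cN$. The tail of the Fej\'er kernel $\Lambda_\ell/\ell$ gives $q(\lambda)\le\min\{1,C/(\ell x)\}$. Lemma~\ref{lem:slow}(a) gives $\sqrt{g(\lambda)}\le C(1+\gamma x)$. The product is bounded because $\gamma\le\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:S2}]
Fix $\widehat B$ satisfying Proposition~\ref{prop:S1}, and apply Lemma~\ref{lem:notch} to each $\widehat Y_{t,i}$. Its spectral density $g_i$ satisfies $|\sqrt{g_i}-\sqrt{f_i}|\le1$. Thus $\cN_i\subset\{f_i>1\}$ and $q_i^2f_i\le C\min(1,f_i)$. Both $|\cN_i|$ and $\int q_i^2f_i$ are therefore at most $C\int\log(1+f_i)$.
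\end{proof}

\section{Step 3: localization}\label{app:S3}

\subsection{The kernel}

Part (a) of the next lemma says that a narrow notch preserves the cusp of the triangular kernel. It is an uncertainty principle in the spirit of \citet{DS}.

\begin{lemma}\label{lem:kernel}
Let $q$ be an even trigonometric polynomial with $0\le q\le1$ and $\int(1-q)\le1/(4m)$. Put $\phi=\phi_{m,q}$.
\begin{enumerate}
\item[(a)] $3m/4\le\phi(0)\le m$, $\ |\phi(t+1)-\phi(t)|\le2$, and $\phi(0)-|\phi(t)|\ge(|t|\wedge m)/2$.
\item[(b)] Let $z_t$ be a stationary scalar series with spectral density $g$, and put $Z(\zeta)=\sum_t\phi(t-\zeta)(z_{t+1}-z_t)$. Then
\[
\Var Z(\zeta)\le4\mathcal V(m),\qquad \Var\{Z(\zeta+h)-Z(\zeta)\}\le16\mathcal V(h),
\]
where $\mathcal V(h)=\int\Lambda_hq^2g\le\min\{h\sup q^2g,\ h^2\int q^2g\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi(t)=(m-|t|)_+-\psi(t)$, where $\psi(t)=\int(1-q)\Lambda_me^{\ii t\lambda}$ and $\psi(0)\ge0$. Since $\Lambda_m\le m^2$ and $|1-e^{\ii\lambda}|\Lambda_m\le2m$, we get $|\psi|\le m/4$ and $|\psi(t+1)-\psi(t)|\le1/2$. Hence $\phi(0)-\phi(t)\ge|t|/2$ for $|t|\le m$. Also, $\phi\ge-m/4$ everywhere and $\phi(t)\le m/4$ for $|t|>m$. This proves (a).

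The two variances in (b) are $\int|1-e^{\ii\lambda}|^2\Lambda_m^2q^2g$ and $\int\Lambda_h|1-e^{\ii\lambda}|^4\Lambda_m^2q^2g$. Now use $|1-e^{\ii\lambda}|^2\Lambda_m\le4$, $\int\Lambda_h=h$ and $\Lambda_h\le h^2$.
\end{proof}

Fix $\widehat B=(\widehat A_1,\dots,\widehat A_d)^\top$ with $\|D\|^2\le C\rho$. As in \citet{SKM}, the filtered mean consists of a constant, a step and a short transition:
\[
E\widehat Y_t=\text{const}+\theta\one\{t>\tau\}+\sum_{j=1}^d\chi_j\one\{t=\tau+j\},
\]
where $\theta=(\Id_p-\sum_l\widehat A_l)\Delta_\eta$ and $\chi_j=\sum_{l\ge j}\widehat A_l\Delta_\eta$. We have $\|\theta-\Delta_\mu\|\le\sqrt d\,\|D\|K\delta\le\delta/2$. Hence $\delta/2\le\|\theta\|\le C\delta$, and also $\|\chi_j\|\le C\delta$. All our kernels are even and have bounded increments, so
\begin{equation}\label{eq:mean}
|EW_i(\zeta)-\theta_i\phi_i(\zeta-\tau)|\le\bar\chi_i:=C\sum_j|\chi_{j,i}|,\qquad \|\bar\chi\|\le C\delta .
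\end{equation}

\subsection{Proof of Proposition~\ref{prop:S3}}

Fix outputs of Steps~1 and~2 that satisfy Propositions~\ref{prop:S1} and~\ref{prop:S2}. Lemma~\ref{lem:kernel} then applies to every $\phi_i$. Write $W-EW=Z=Z^\varepsilon-Z^\xi$, separating the contributions of $\varepsilon$ and $\xi$. Write $T=T_0+R$, where $T_0=\sum_i(EW_i)^2/m_i$.

\paragraph{Drift.}
With $h=|\zeta-\tau|$, Lemma~\ref{lem:kernel}(a) and \eqref{eq:mean} give
\[
T_0(\tau)-T_0(\zeta)\ge\frac38\sum_i\theta_i^2(h\wedge m_i)-C\delta^2 .
\]
For the plain estimator, $h\wedge m_i=h\wedge N\ge ch$. Therefore
\begin{equation}\label{eq:drift}
T_0(\tau)-T_0(\zeta)\ge ch\delta^2\qquad\text{when }h\ge C .
\end{equation}

For the notched estimator, Lemma~\ref{lem:kernel}(b) and Proposition~\ref{prop:S2} give $\Var Z_i(\zeta)\le Cm_i$. With probability at least $1-1/n$, we thus have
\[
|W_i(\zeta)-\theta_i\phi_i(\zeta-\tau)|\le C_3\sqrt{m_iL}\qquad\text{for all $i$ and $\zeta$}.
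\]
On this event $\tau\in\mathcal K$, and every $\zeta\in\mathcal K$ satisfies $|\theta_i|(h\wedge m_i)\le8C_3\sqrt{m_iL}$ for all $i$. If $m_i<N$, then $1/m_i\le8|\cN_i|$. Hence
\[
\sum_{i:\,m_i<h\wedge N}\theta_i^2\le CL\sum_i|\cN_i|\le CL\rho\le\delta^2/8,
\]
because $n\delta^2\ge CsL^2$. The other coordinates carry at least half of $\|\theta\|^2$ and satisfy $h\wedge m_i\ge ch$. So \eqref{eq:drift} holds for all $\zeta\in\mathcal K$.

\paragraph{Increments.}
Let $\zeta\ne\zeta'$ lie in $\mathcal T$, and now put $h=|\zeta-\zeta'|$. Define $U=Z(\zeta)-Z(\zeta')$ and $V_i=\{Z_i(\zeta)+Z_i(\zeta')\}/m_i$. Let $\bar U,\bar V$ be the same expressions formed from $EW$. Then
\begin{equation}\label{eq:incr}
R(\zeta)-R(\zeta')=\langle\bar U,V\rangle+\langle U,\bar V\rangle+\langle U,V\rangle .
\end{equation}
This has mean zero because $Z$ is stationary. By \eqref{eq:mean}, $\|\bar U\|\le Ch\delta$ and $\|\bar V\|\le C\delta$. Split the last term as
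\[
\langle U,V\rangle=\langle U^\varepsilon,V^\varepsilon\rangle-\langle U^\xi,V^\varepsilon\rangle-\langle U,V^\xi\rangle .
\]
The covariance matrices of $U^\varepsilon$ and $V^\varepsilon$ are diagonal, with entries at most $16h$ and $16/m_i$, respectively. Put $a=E\|U^\xi\|^2$ and $b=E\|V^\xi\|^2+\max_im_i^{-1}$. Then \eqref{eq:wick} gives
\[
E\{R(\zeta)-R(\zeta')\}^2\le C\Big\{h^2\delta^2b+(h+a)(\delta^2+b)+h\sum_im_i^{-1}\Big\}.
\]
We show that this is at most $C(v_1h+v_2h^2)$ for suitable $v_1,v_2$.

For the plain estimator, put $\bar\omega=1+\gamma^2\rho^2$. We may assume $\bar\omega\le n\delta^2$, since otherwise the radius in \eqref{eq:plain} exceeds $n$. Proposition~\ref{prop:S1} and Lemma~\ref{lem:kernel}(b) give $a\le Ch\bar\omega$ and $b\le C\bar\omega/n$. We can therefore take
\[
v_1=\bar\omega\delta^2+p/n,\qquad v_2=0 .
\]
For the notched estimator, Proposition~\ref{prop:S2} and Lemma~\ref{lem:kernel}(b) give $a\le Ch^2\rho$, $b\le C\rho$ and $\sum_im_i^{-1}\le C(p/n+\rho)$. Since $\rho\le\delta^2/L$, we can take
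\[
v_1=\delta^2+p/n,\qquad v_2=\delta^4/L .
\]

\paragraph{Dyadic shells.}
On $\{|\zeta-\tau|\le\bar h\}$, an increment of $R$ over a distance $h$ has $L_4$ norm at most $C\sqrt{(v_1+v_2\bar h)h}$. At dyadic level $j$ there are at most $C2^j$ increments, each over a distance at most $C\bar h2^{-j}$. Summing over levels,
\[
\Big\|\max_{|\zeta-\tau|\le\bar h}|R(\zeta)-R(\tau)|\Big\|_{L_4}
\le C\sqrt{v_1\bar h+v_2\bar h^2}\ \sum_{j\ge0}2^{j/4}2^{-j/2}.
\]
Suppose that the estimator has error in $(\bar h/2,\bar h]$, with $\bar h\ge C$. By \eqref{eq:drift}, this maximum is then at least $c\bar h\delta^2$. By Markov's inequality, that has probability at most $C\{v_1^2/(\bar h^2\delta^8)+v_2^2/\delta^8\}$.

Sum this bound over $\bar h=2^jxv_1/\delta^4$, $j\ge1$. At most $CL$ of these shells are nonempty, so the sum is at most $C/x^2+CLv_2^2/\delta^8$. This proves \eqref{eq:plain} and \eqref{eq:notched}. If the true $B$ is used, then $D=0$, and the argument for the plain estimator applies with $\bar\omega=1$. \qed

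\section{Proofs for unrestricted dynamics}\label{app:dense}

We use two inequalities from \citet[Theorems~1.5 and~1.1]{Tropp}. A centered Gaussian $d_1\times d_2$ matrix $Z$, whose entries may be dependent, satisfies
\begin{equation}\label{eq:series}
P(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2\sigma_Z^2)},\qquad \sigma_Z^2=\|EZZ^\top\|\vee\|EZ^\top Z\| .
\end{equation}
Independent $d_2\times d_2$ matrices with $0\preceq S_j\preceq b\Id$ and $\sum_jES_j\succeq\mu\Id$ satisfy
\begin{equation}\label{eq:chernoff}
P\Big\{\lambda_{\min}\Big(\sum_jS_j\Big)\le\mu/2\Big\}\le d_2e^{-\mu/(8b)} .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:D12}}

We use the events of Lemma~\ref{lem:unif} for both $I_1$ and $I=(N,6N]$.

\paragraph{The ridge fit.}
For a unit vector $v$, the vector $\widehat Bv$ minimizes $\|Y_Iv-X_I\beta\|^2+\kappa\|\beta\|^2$. Comparison with $Bv$ gives $\kappa\|\widehat Bv\|^2\le2np+\kappa K^2$, so $\|Dv\|\le np$. The same comparison, combined with \eqref{eq:unifa} for $k=dp$, gives
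\[
\tfrac12\|X_IDv\|^2+\kappa\|\widehat Bv\|^2\le C_0dpL+\kappa K^2 .
\]
Therefore
\begin{equation}\label{eq:ridge}
\|X_IDv\|^2+\kappa\|Dv\|^2\le C\kappa\le Cn\rho .
\end{equation}
By \eqref{eq:unifb}, $\int\log(1+f_{Dv})\le C\rho$. Lemma~\ref{lem:slow}(b) gives the first two bounds in \eqref{eq:Dv}.

\paragraph{The measure of the deleted set.}
Since $\tr M\le1$, Lemma~\ref{lem:notch} applies to $M^{1/2}x_t$, with $g=\tr(MF)$. Hence $\cN\subset\{g>4\}$ and $q^2g\le C$. Hold the data fixed and draw an auxiliary vector $u\sim N(0,M)$. Then $E_u\|u\|^2\le1$ and $E_u\|X_{I_1}u\|^2\le dpJ$. At each frequency, $f_u$ is a nonnegative Gaussian quadratic form with mean $g$ and second moment at most $3g^2$. The Paley--Zygmund inequality gives $P_u(f_u\ge g/2)\ge1/12$. Using \eqref{eq:unifb} on $I_1$,
\[
\frac{|\cN|}{12}\le E_u|\{f_u\ge2\}|
\le P_u(\|u\|>np)+\frac Cn\big(E_u\|X_{I_1}u\|^2+dpL\big)\le C\rho .
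\]

\paragraph{Domination outside the deleted set.}
Fix $M$ and $q$ with $q^2g\le C$. Put $\Gamma=\int q^2F$, which is real because $q$ is even, and put $G=M^{-1}+\ell\Gamma$. Form $2J$ sub-blocks in $I_3$, in the same way as in $I_2$. Let $\widetilde X_j$ be the difference of the lag matrices on sub-blocks $2j$ and $2j-1$, divided by $\sqrt2$. These matrices are independent, and each has the law of $3\ell$ consecutive rows $\widetilde x_t^\top$.

Let $Q$ be an $\ell\times3\ell$ matrix whose rows are consecutive shifts of the full coefficient sequence of $q$. Then $\|Q\|\le1$. The Gaussian matrix $Z_j=Q\widetilde X_jG^{-1/2}$ satisfies
\[
EZ_j^\top Z_j=\ell\,G^{-1/2}\Gamma G^{-1/2}\preceq\Id .
\]
The matrix $EZ_jZ_j^\top$ is Toeplitz, with symbol $q^2\tr(G^{-1}F)\le q^2g\le C$. By \eqref{eq:series}, there is a constant $C'$, independent of $C_2$, such that $E[\|Z_j\|^2\one\{\|Z_j\|^2>C'L\}]\le1/2$. Consequently,
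\[
S_j=G^{-1/2}M^{-1}G^{-1/2}+Z_j^\top Z_j\one\{\|Z_j\|^2\le C'L\}
\]
satisfies $ES_j\succeq\Id/2$ and $\|S_j\|\le1+C'L$. For large $C_2$, \eqref{eq:chernoff} gives $\sum_jS_j\succeq J\Id/4$ with probability at least $1-1/n$. On this event,
\[
\frac{J\ell}4\Gamma\preceq JM^{-1}+\sum_j\widetilde X_j^\top\widetilde X_j
=\kappa\Id+X_{I_1}^\top X_{I_1}+\sum_j\widetilde X_j^\top\widetilde X_j .
\]
Each of the last two terms is at most $X_I^\top X_I$, for any data. For the first, centering $I_1$ at its own mean minimizes the sum of squares. For the second, $\sqrt2\,\widetilde X_j$ is a difference of two row blocks of $X_I$, and all these blocks are disjoint. Since $J\ell\asymp n$, this proves \eqref{eq:dominate}. Evaluating it at $Dv$ and using \eqref{eq:ridge} gives the last bound in \eqref{eq:Dv}. \qed

\subsection{The upper bound in Theorem~\ref{thm:dense}}

Fix $\widehat B$ and $q$ satisfying Proposition~\ref{prop:D12}. Choose $c_1$ so that $|\cN|\le1/(4m)$ and $m\le N$. We have $m\ge1$ because $\rho\le c_0$. Put $\bar\cI(h)=(h\wedge m)+h/\bar\omega$. By Lemma~\ref{lem:kernel}(a), for $1\le h\le n$,
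\[
\phi(0)\asymp\bar\cI(n),\qquad \phi(0)-|\phi(h)|\ge c\bar\cI(h),\qquad |\phi(0)-\phi(h)|\le2\bar\cI(h).
\]
Let $Z=W-EW$ and $h=|\zeta-\tau|\ge1$. Define $U=Z(\zeta)-Z(\tau)$ and $V=Z(\zeta)+Z(\tau)$, and form $\bar U,\bar V$ from $EW$ in the same way. Then $\|W(\zeta)\|^2-\|W(\tau)\|^2=\langle\bar U+U,\bar V+V\rangle$. By \eqref{eq:mean},
\[
\langle\bar U,\bar V\rangle\le-\delta^2\bar\cI(n)\{c\bar\cI(h)-C\},\qquad
\|\bar U\|\le C\delta\bar\cI(h),\qquad \|\bar V\|\le C\delta\bar\cI(n).
\]

For a unit vector $v$, the series $v^\top(\varepsilon_t-\xi_t)$ has spectral density at most $2+2f_{Dv}$. Apply Lemma~\ref{lem:kernel}(b) and \eqref{eq:Dv} to the two parts of $\phi$. For $\phi_{m,q}$ we have $\mathcal V(h)\le2h+Ch^2\rho\le Ch$ when $h\le m$. When $h>m$, we bound the increment by its two terms. For $\phi_{N,1}$ we have $\mathcal V(h)\le Ch\bar\omega$, and the weight $\bar\omega^{-1}$ divides this by $\bar\omega^2$. Hence
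\[
\|\Cov U\|\le C\bar\cI(h),\qquad\|\Cov V\|\le C\bar\cI(n).
\]
The random part $\langle\bar U,V\rangle+\langle U,\bar V\rangle+\langle U,V\rangle$ has mean zero by stationarity. By \eqref{eq:wick}, its variance is at most $C\bar\cI(h)\bar\cI(n)\{\delta^2\bar\cI(n)+p\}$. The moment inequality with $r\asymp L$ shows that, with probability at least $1-1/n$, it is within $CL$ standard deviations of zero for all $\zeta$. Thus $\widehat h=|\widehat\tau^{\rm u}-\tau|$ satisfies
\[
\bar\cI(\widehat h)\le CL^2\Big(\frac1{\delta^2}+\frac p{\bar\cI(n)\delta^4}\Big).
\]
Now $\bar\cI\ge c\,\cI_p/L^4$ and $\cI_p(n)\asymp n/(p\wedge\omega)$, so $\cI_p(\widehat h)\le CL^{10}r_1$. We always have $\widehat h\le\omega\cI_p(\widehat h)$. If $\cI_p(\widehat h)<n/p$, we have $\widehat h\le\cI_p(\widehat h)$. This is the stated bound. \qed

\section{Lower bounds}\label{app:LB}

\subsection{Persistent regressors hide a step}

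Under the conditions of Proposition~\ref{prop:LB}(b), both $k$ and $\gamma$ are at least $600$. Put $a=1-2/\gamma$ and $\bar m=\lceil600n/k\rceil$. Let $X$ be an $n\times k$ matrix whose columns are independent stationary AR(1) paths, with coefficient $a$ and standard Gaussian innovations. Define
\[
\Xi=\Id_n+\vartheta XX^\top,\qquad \vartheta=1/(k\bar m^2).
\]

\begin{lemma}\label{lem:hide}
There is an event $\mathcal G$, determined by $X$, such that $P(\mathcal G^c)\le1/50$ and, for every interval $I\subset[1,n]$,
\begin{equation}\label{eq:hide}
E\big[\one_{\mathcal G}\,\one_I^\top\Xi^{-1}\one_I\big]\le C\,\cI_k(|I|).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of one column of $X$. Its inverse is tridiagonal, with
\begin{equation}\label{eq:prec}
w^\top\Sigma^{-1}w=a\sum_{t<n}(w_{t+1}-w_t)^2+(1-a)^2\|w\|^2+a(1-a)(w_1^2+w_n^2).
\end{equation}
The Laplacian of a path has eigenvalues $4\sin^2\{\pi j/(2n)\}\ge4j^2/n^2$, $0\le j<n$. So the eigenvalues $\sigma_0\ge\sigma_1\ge\cdots$ of $\Sigma$ satisfy $\sigma_j\le n^2/j^2$ for $j\ge1$.

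In the eigenbasis of $\Sigma$, the rows of $X$ are $\sqrt{\sigma_j}\,z_j^\top$, with independent $z_j\sim N(0,\Id_k)$. Put
\[
b_j=\min\{1,\vartheta\sigma_j\|z_j\|^2\},\qquad \mathcal G=\Big\{\sum_jb_j\le k/4\Big\}.
\]
By Jensen's inequality, $E\sum_jb_j\le\sum_j\min(1,\sigma_j/\bar m^2)\le1+2n/\bar m\le1+k/300$. Markov's inequality gives $P(\mathcal G^c)\le1/50$.

Changing the sign of any $z_j$ preserves $\mathcal G$. Hence $E[\one_{\mathcal G}\Xi^{-1}]$ is diagonal in this basis. By the Schur complement formula,
\[
(\Xi^{-1})_{jj}=\frac1{1+\vartheta\sigma_jz_j^\top M_jz_j},\qquad
M_j=\Big(\Id_k+\vartheta\sum_{l\ne j}\sigma_lz_lz_l^\top\Big)^{-1}.
\]
We have $\tr(\Id_k-M_j)=\sum_{l\ne j}\vartheta\sigma_lz_l^\top M_jz_l\le\sum_{l\ne j}b_l$. The event that this last sum is at most $k/4$ contains $\mathcal G$ and is independent of $z_j$. On it, at least $k/2$ eigenvalues of $M_j$ are at least $1/2$. The conditional mean of $1/(z_j^\top M_jz_j)$ is then at most $2/(k/2-2)\le8/k$. So the $j$th diagonal entry of $E[\one_{\mathcal G}\Xi^{-1}]$ is at most $\min(1,8\bar m^2/\sigma_j)$, and
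\[
E[\one_{\mathcal G}\Xi^{-1}]\preceq9(\Id+\Sigma/\bar m^2)^{-1}.
\]

Finally,
\[
\one_I^\top(\Id+\Sigma/\bar m^2)^{-1}\one_I=\min_w\big\{\|\one_I-w\|^2+\bar m^2w^\top\Sigma^{-1}w\big\}.
\]
Choose the trapezoid $w_t=\min\{1,\operatorname{dist}(t,\mathbb Z\setminus I)/\bar m\}$. It satisfies $\|\one_I-w\|^2\le2\bar m$ and $\sum_{t\in\mathbb Z}(w_{t+1}-w_t)^2\le2/\bar m$. By \eqref{eq:prec}, the minimum is at most
\[
4\bar m+4|I|\bar m^2/\gamma^2\le C(n/k+|I|/\omega_k).
\]
This proves \eqref{eq:hide} for $|I|\ge n/k$. For shorter intervals, use $\Xi\succeq\Id$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:LB}}

\paragraph{The prior.}
For (b), take $\eta_1=0$, $A_2=\dots=A_d=0$ and
\[
A_1=\begin{pmatrix}0&H\\0&a\Id_k\end{pmatrix},
\]
padded with zeros. Here $H$ is $\nu\times k$, with independent $N(0,\vartheta)$ entries. Since $E\|H\|\le\sqrt\vartheta(\sqrt k+\sqrt\nu)\le2/\bar m$, we have $\|H\|\le1$ with probability at least $49/50$. In that case $\|A_1\|\le\sqrt2$. Moreover, $A_1^j=a^{j-1}A_1$, so $\gamma_p\le1+\gamma/\sqrt2\le\gamma$. There are at most $k(\nu+1)\le s$ nonzero coefficients.

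The jump $\Delta=\Delta_\eta$ will be supported on the first $\nu$ coordinates, so that $\Delta_\mu=\Delta$. The law of the other coordinates does not depend on $(H,\Delta,\tau)$. Condition on them, and let $X$ contain the lags of the $k$ persistent series. After $H$ is integrated out, the first $\nu$ series are independent, with laws
\[
N(\Delta_i\one_{(\tau,n]},\ \Xi),\qquad i=1,\dots,\nu .
\]
Write $\cI=\cI_k$. For (a), take $B=0$. The same description then holds with $\nu=p$ and $\Xi=\Id$, and \eqref{eq:hide} holds with $\cI(h)=h$ and $\mathcal G$ the sure event. So it suffices to prove \eqref{eq:LB2} for both choices of $\cI$, and then \eqref{eq:LB1}.

\paragraph{Two dates.}
Suppose $h^*\le n/3$. Put $\tau_0=\lceil n/4\rceil$, $\tau_1=\tau_0+h^*$ and $u_j=\Xi^{-1/2}\one_{(\tau_j,n]}$. Each prior used below puts mass at most $2/50$ outside the class. An estimator attaining $R^*$ therefore distinguishes the two dates with both error probabilities at most $0.29$. Hence the conditional total variation distance $\mathrm{TV}(X)$ between the two mixtures satisfies
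\begin{equation}\label{eq:TV}
E[\one_{\mathcal G}\mathrm{TV}(X)]\ge1-0.58-0.02=0.4 .
\end{equation}
First take $\Delta=(\delta,0,\dots,0)^\top$. Then $\mathrm{TV}(X)\le\delta\|u_0-u_1\|/2$. Together, \eqref{eq:hide} and \eqref{eq:TV} give $\cI(h^*)\ge c/\delta^2$. In particular $\cI(n)\delta^2\ge c$, so \eqref{eq:LB2} follows when $\nu<400$.

When $\nu\ge400$, also consider independent $\Delta_i\sim N(0,2\delta^2/\nu)$, $i\le\nu$. By Chebyshev's inequality, $\delta\le\|\Delta\|\le2\delta$ with probability at least $1-8/\nu\ge49/50$. After whitening, the $\nu$ series are independent $N(0,\Omega_j)$, where $\Omega_j=\Id+(2\delta^2/\nu)u_ju_j^\top$. Since $\Omega_j\succeq\Id$, the symmetrized Kullback--Leibler divergence for one series is
\[
\tfrac12\tr\{(\Omega_0-\Omega_1)\Omega_1^{-1}(\Omega_0-\Omega_1)\Omega_0^{-1}\}\le\tfrac12\|\Omega_0-\Omega_1\|_F^2 .
\]
Pinsker's inequality gives $\mathrm{TV}(X)\le\delta^2\nu^{-1/2}\|u_0-u_1\|(\|u_0\|+\|u_1\|)$. By the Cauchy--Schwarz inequality, \eqref{eq:hide} and \eqref{eq:TV}, we obtain $\delta^4\cI(h^*)\cI(n)\ge c\nu$. This proves \eqref{eq:LB2} and part (a).

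\paragraph{Many dates.}
Take $\Delta=(\delta,0,\dots,0)^\top$ and the dates $\tau_0+jh^*$, $0\le j<n_0$. Suppose $n_0h^*\le n/3$. The probability that $\mathcal G$ occurs and an estimator attaining $R^*$ identifies the date is at least $0.71$. Apply Fano's inequality conditionally on $X$, with the law at $\tau_0$ as the reference. By \eqref{eq:hide}, for a constant $C'$,
\[
0.71\log n_0\le\log2+C'\delta^2\Big(\frac nk+\frac{n_0h^*}{\omega_k}\Big).
\]
Choose $n_0=\lceil16\exp(4C'n\delta^2/k)\rceil$. Then $\log2+C'n\delta^2/k\le\frac14\log n_0$, and so $n_0h^*\ge c\,\omega_k/\delta^2$. Together with the alternative $n_0h^*>n/3$, this proves \eqref{eq:LB1}. \qed

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The upper bound follows from $R^*\le n$ and Proposition~\ref{prop:S3}. Use $\widehat\tau^{\rm n}$ if $n\delta^2\ge CsL^2$, and $\widehat\tau^{\rm p}$ otherwise.

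For the lower bound, Proposition~\ref{prop:LB}(a) gives the first term. Put $k=\lfloor s/2\rfloor$ and $\nu=1$. If $\gamma k\ge600n$, then \eqref{eq:LB1} gives the second term. Otherwise $\gamma s/n\le C$, and the second term is at most a constant times the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The upper bound was proved in Appendix~\ref{app:dense}. For the lower bound, put $k=\nu=\lfloor p/2\rfloor$. If $\gamma k<600n$, then $\omega\le C$ and $r_1\asymp r_0$, so Proposition~\ref{prop:LB}(a) suffices. Otherwise $\cI_k\asymp\cI_p$. By \eqref{eq:LB2}, either $h^*>n/3$ or
\[
\Big(h^*\wedge\frac np\Big)+\frac{h^*}\omega\ge cr_1 .
\]
This inequality gives $h^*\ge cr_1/2$. When $cr_1\ge2n/p$, it gives $h^*\ge c\,\omega r_1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $r_0/n=(n\delta^2)^{-1}+p(n\delta^2)^{-2}$. The case of known dynamics follows from Propositions~\ref{prop:S3} and~\ref{prop:LB}(a), and the sparse case from Theorem~\ref{thm:sparse}.

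In the unrestricted case, put $w=p\wedge\omega$ and $x=n\delta^2/(\sqrt p\,w)$. Then
\[
r_1=\frac nw\Big(\frac1{x\sqrt p}+\frac1{x^2}\Big).
\]
If $x\ge n^\epsilon$, then $L^{10}r_1=o(n/w)$. The upper bound of Theorem~\ref{thm:dense} is then $o(n)$, whether $w=p$ or $w=\omega$. If $x\le n^{-\epsilon}$, then $r_1\gg n/p$ and $\omega r_1\gg n$, so the lower bound is of order $n$.
\end{proof}

\end{document}
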